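# Networks That Admit a Distributed Mutex for Anonymous Hedonic Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the GRAPE framework of Jang, Shin and Tsourdos, agents with social inhibition greedily revise local copies of a task assignment, and a distributed mutex selects among the competing copies. We ask on which networks *some* mutex guarantees convergence to a Nash stable partition from every initial partition. A mutex here is any ranking in which a revision outranks the copy it revises. Links are reliable and have fixed integer delays, which may depend on direction. We prove that a strongly connected network admits such a mutex for every choice of delays if and only if it is a bidirectional tree. On trees, and on chordal networks with unit delays, an explicit mutex converges within $O(d_Gn_a^2)$ steps from the unassigned start, where $d_G$ is the delay diameter and $n_a$ is the number of agents. The original mutex fails even with unit delays. On every bidirectional network of diameter at least 5, some instance and initial partition make it run forever with probability one. From its prescribed unassigned start, some instance makes it fail with positive probability if the diameter is at least 7, and with probability one if the diameter is at least 408.

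**Index Terms**—Networked robots, task allocation, hedonic games, best-response dynamics, chordal graphs.

## I. Introduction

A robotic swarm has to divide itself among its tasks, usually without a supervisor and through short-range communication. GRAPE [1] treats this problem as an anonymous hedonic game. Each agent values a task according to the number of agents working on it, and never prefers more co-workers. Under this assumption a Nash stable partition exists, and it can be found by admitting the agents one at a time.

The decentralized algorithm of [1] does not admit them one at a time. Every agent keeps a copy of the partition, improves its own assignment whenever it can, and passes the copy on. A subroutine called the *distributed mutex* keeps the copy with the most revisions and breaks ties at random. It is argued in [1, Secs. III-E and IV-A] that the surviving copy evolves as if the agents were fully connected and moved in random order, so that a sparse network costs only a factor of its diameter.

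This paper asks when a mutex can deliver convergence at all. The difficulty is that the network takes part in choosing the next mover. An agent that revises a copy in transit prevents the agents behind it from seeing the unrevised copy. We show that, with suitable delays, any network cycle can repeat this forever, whatever ranking is used. On a tree a suitable ranking always converges, whereas counting revisions can fail.

Section II reviews earlier work and lists the contributions. Section III gives the model and a convergent mutex. Section IV proves the impossibility result and the characterization. Section V treats the original mutex, and Section VI concludes.

## II. Related Work

### A. Decentralized Dynamics on Networks

Hoefer, Vaz and Wagner [2] and Fanelli et al. [3] relate the convergence of coalition formation to an underlying graph. Their graphs restrict which coalitions are visible or feasible. In GRAPE every coalition is feasible, and the graph only carries messages.

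Jaggard et al. [4] show that asynchronous best responses can oscillate in games with unique best responses and several equilibria. There an adversary activates sets of players, who act on a common state. Here every agent is active at every step, and simultaneous decisions produce separate copies.

### B. Hedonic Games and Congestion Games

The games of [1], which builds on Darmann [5], are the singleton congestion games with player-specific payoffs of Milchtaich [6]. He proved that best responses can cycle, but that some best-response path leads from every profile to an equilibrium. Uniformly random best responses therefore converge with probability one. Thus cycles alone do not show that the algorithm of [1] fails to converge.

Ackermann and Röglin [7] studied games on a circle of resources by tracking overloaded and underloaded resources. Our ring instance is essentially their circle of type-3 players, and Lemma 2 uses the same bookkeeping, which goes back to [6].

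Brokkelkamp and de Vries [8] proved convergence when the discontent player of highest fixed priority always moves; see also [9]. Even a path network cannot enforce that schedule, because a low-priority agent may intercept a copy. Lemma 2 extends their result to a wider class of schedules, which a tree can enforce.

### C. Main Contributions

To our knowledge, the networks on which a mutex can work have not been studied. Under the communication model of Section III-A, we prove the following.

1. A mutex that converges from every initial partition exists for every choice of link delays exactly when the network is a bidirectional tree (Theorem 3).
2. On trees with any delays, and on chordal networks with unit delays, the *seniority mutex* converges within $O(d_Gn_a^2)$ steps from the unassigned start. From any start it needs $O(d_Gn_tn_a^3)$ steps (Theorem 1).
3. Even with unit delays, no mutex converges from every initial partition on several natural networks. These include grids of size at least $2\times3$ and bidirectional networks with an induced odd cycle of length at least 5 (Corollary 1).
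4. With unit delays, the original mutex fails on some instance on every bidirectional network of diameter at least 5. From the unassigned start, diameter 7 suffices for failure with positive probability, and diameter 408 for failure with probability one (Theorems 4 and 5).

The last result refutes the convergence claim for Algorithm 1 of [1]. It does not affect the existence theorem of [1], or its iteration bound for admitting agents one at a time.

**TABLE I: Nomenclature**

| Symbol | Description |
|---|---|
| $a_1,\dots,a_{n_a}$ | the agents, $n_a\ge2$; a smaller index is more *senior* |
| $t_1,\dots,t_{n_t}$, $t_\phi$ | the tasks, $n_t\ge1$, and the void task |
| $u_i(t,p)$ | utility of $a_i$ for task $t$ with $p$ participants |
| $t(i)$ | the current task of $a_i$ |
| $\delta(x,y)$ | least total delay of a directed path from $x$ to $y$ |
| $d_G$ | $\max_{x,y}\delta(x,y)$ |

## III. GRAPE with a General Mutex

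### A. Problem Formulation

A *partition* assigns each agent to one task, possibly $t_\phi$. The *load* of a task is the number of agents on it. The *void partition* assigns everyone to $t_\phi$.

**Assumption 1** (*Social inhibition*). Each $u_i(t,p)$ is non-increasing in $p$, and $u_i(t_\phi,p)=0$. This is the SPAO condition of [1].

An agent is *discontent* if it can strictly gain by changing its task alone, and *content* otherwise. A *move* takes a discontent agent to a best task for it, with ties broken arbitrarily. The mover is then content. A partition is *Nash stable* if every agent is content.

**Assumption 2** (*Communication*). The network is a strongly connected directed graph on the agents. Each link has a fixed positive integer delay $\tau$. A message sent over it at step $s$ arrives at the start of step $s+\tau$. Every agent operates at every step.

A network is *bidirectional* if the reverse of every link is a link. The two directions may have different delays. For distinct agents $x,y,z$, we say that $y$ lies *between* $x$ and $z$ if
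$$\delta(x,y)+\delta(y,z)=\delta(x,z).$$

**Definition 1** (*Version*). A *version* is the common initial partition followed by a finite sequence of moves. The version with no moves is the *root*. Appending a move to a version *extends* it and creates a *child*. The *counter* of a version is its number of moves.

**Definition 2** (*Mutex*). A *mutex* is a strict total ranking of the versions of a run, possibly random, in which every child outranks its parent.

> **Algorithm 1.** Every agent initially holds the root. At each step $s=1,2,\dots$, it does the following.
> 1. Adopt the highest-ranked of its own version and the versions that have just arrived.
> 2. If it is discontent in that version, move and hold the resulting child.
> 3. Send the version it holds over all its outgoing links.

The *counter mutex* ranks versions by counter, and then by a random stamp drawn at the last move. Stamps are independent and uniform on $[0,1]$. We take them to be distinct, which holds with probability one. With this mutex, unit delays and the void initial partition, Algorithm 1 is the synchronous execution of Algorithms 1 and 2 of [1].

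A run *converges* if, from some step on, all agents hold the same Nash stable partition. A run with infinitely many moves does not converge. A mutex is *correct* on a network with given delays if the run converges with probability one for every instance satisfying Assumption 1 and every initial partition.

**Problem 1.** Which networks admit a correct mutex for every choice of delays?

### B. Propagation of Versions

A version created by $x$ at step $s$ is *available* to $y\ne x$ from step $s+\delta(x,y)$, and to $x$ from step $s+1$. The root is always available.

**Lemma 1** (*Propagation*). *Under any mutex, let $V$ be created by $x$ at step $s$.*

*(a) At every step, each agent adopts the highest-ranked version available to it.*

*(b) An agent can extend $V$ only at the first step at which $V$ is available to it.*

*(c) If $y$ is discontent in $V$ and lies between $x$ and $z$, then $z$ never extends $V$. We say that $y$ shields $z$.*

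*(d) A child of $V$ created by $y$, and every descendant of that child, is unavailable to $z$ before step $s+\delta(x,y)+\delta(y,z)$.*

*Proof.* Versions travel along directed paths, so every adopted version is available. Conversely, an agent sends its version at every step, and the rank of that version never decreases. Induction along a shortest path shows that an agent adopts a version at least as high as any available one. This proves (a).

Suppose that a discontent agent adopts $V$ at some step. By (a), it also adopted $V$ when $V$ first became available. It moved at that step and has held higher versions since. This proves (b).

In (c), agent $y$ ends step $s+\delta(x,y)$ holding a version above $V$. That version is available to $z$ by step $s+\delta(x,y)+\delta(y,z)=s+\delta(x,z)$, so $z$ never adopts $V$.

Part (d) is the triangle inequality applied to the successive movers. ∎

### C. Orderly Sequences of Moves

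**Definition 3** (*Orderly*). A sequence of moves is *orderly* if both of the following hold:

- the first mover is the most senior discontent agent;
- each later mover is either the most senior discontent agent or senior to the previous mover.

**Lemma 2.** *An orderly sequence has at most $4n_tn_a^3$ moves. If it starts at the void partition, it has at most $n_a(n_a+1)/2$ moves.*

*Proof.* Let *stage $k$* consist of the moves between the first moment at which $a_1,\dots,a_{k-1}$ are all content and the first moment, if any, at which $a_1,\dots,a_k$ are all content. The first mover with index above $k$ must be the most senior discontent agent. Hence only $a_1,\dots,a_k$ move until stage $k$ ends. A nonempty stage $k$ therefore opens with a move of $a_k$.

*Invariant.* Let $B(t)$ be the load of $t$ at the start of stage $k$. Use the conventions $u_i(t,0)=u_i(t,1)$ and $u_i(t,n_a+1)=u_i(t,n_a)$. For $i\le k$ put
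$$v_i(t)=u_i(t,B(t)),\qquad w_i(t)=u_i(t,B(t)+1),\qquad \theta_i=\max_t w_i(t),$$
where $t$ ranges over all tasks including $t_\phi$. Then $v_i\ge w_i$. We claim that, from the opening move until the stage ends:

- (I) the loads equal $B$, except for one extra agent on a task $o$ and one agent fewer on a task $h\ne o$;
- (II) $v_i(t(i))\ge\theta_i$ for every $i\le k$.

The opening move takes $a_k$ from some $h$ to some $o$, which gives (I). It is a best response, so $w_k(o)=\theta_k$. The agents senior to $a_k$ were content at loads $B$. Hence (II) holds.

Under (I), joining $h$ gives $a_i$ utility $v_i(h)$. Joining $t\notin\{o,h\}$ gives $w_i(t)$, and joining $o$ gives at most $w_i(o)$. Define
$$P=\{i\le k: v_i(h)>v_i(t(i))\},\qquad Q=\{i\le k: t(i)=o,\ w_i(o)<\theta_i\}.$$
Every agent indexed by $P\cup Q$ is discontent. By (II), the unique best response of an agent indexed by $P$ is $h$. Each later move of the stage, say by $a_i$, is of one of three kinds.

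- *Pull:* $t(i)\ne o$. The current utility is at least $v_i(t(i))\ge\theta_i$, so $i\in P$ and the destination is $h$. The vacated task becomes the new $h$, and $v_i(t(i))$ strictly increases. Both invariants persist. The set $Q$ is unchanged and does not contain $i$.
- *Push:* from $o$ to some $t\ne h$. Then $i\in Q\setminus P$ and $w_i(t)=\theta_i\ge v_i(h)$. The task $t$ becomes the new $o$, and both invariants persist. The index $i$ stays outside $P$, so $P$ is unchanged.
- *Merge:* from $o$ to $h$. As this is a best response, $v_i(h)\ge\theta_i$. The loads return to $B$. By (II), all of $a_1,\dots,a_k$ are content, and the stage ends.

*Counting.* During consecutive pushes each agent moves at most once, because afterwards $w_i(t(i))=\theta_i$. During consecutive pulls each agent moves at most $n_t$ times.

Let $L(j)$ be the supremum of the lengths of blocks of consecutive pushes and pulls in this stage whose movers all have index at most $j$. Then $L(0)=0$, and we claim that
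$$L(j)\le 1+L(j-1)+jn_t. \tag{1}$$
Discard the first move of such a block. In what remains, at most $L(j-1)$ moves precede the first move of $a_j$, or the end of the block if $a_j$ does not move.

Suppose that $a_j$ does move. It is not senior to the previous mover, so it is the most senior discontent agent. If it pushes, then $P$ contains no index up to $j$. Pushes preserve $P$, so the rest of the block consists of pushes. If it pulls, then $Q$ contains no index up to $j$, and likewise the rest consists of pulls. Either way at most $jn_t$ moves remain, counting that of $a_j$. This proves (1).

Including the opening move and a possible merge, stage $k$ has at most
$$2+k+n_tk(k+1)/2\le4n_tn_a^2$$
moves. Summing over the stages gives the first bound.

From the void partition, $a_k$ opens stage $k$ by leaving $h=t_\phi$. Then $v_i(h)=0\le\theta_i$, so $P$ is empty and no pull occurs. An agent with $w_i(t(i))=\theta_i$ can neither push nor merge. Hence each of $a_1,\dots,a_k$ moves at most once in the stage, which gives the second bound. ∎

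### D. The Seniority Mutex

**Definition 4** (*Seniority mutex*). Compare two versions by their lists of movers. If one list is a proper prefix of the other, the longer list wins. Otherwise, the list with the more senior agent at the first difference wins.

No agent extends a version twice, so distinct versions of a run have distinct lists.

**Condition 1.** Whenever $a_j$ lies between $a_i$ and $a_k$, we have $j<\max\{i,k\}$.

A bidirectional network is *chordal* if it has no induced cycle of length at least 4.

**Lemma 3.** *The agents can be numbered to satisfy Condition 1 (a) on a bidirectional tree, for all delays at once, and (b) on a chordal network with unit delays.*

*Proof.* If $a_j$ lies between $a_i$ and $a_k$, it is an interior vertex of a shortest path from $a_i$ to $a_k$.

For (a), root the tree and number every parent before its children. An interior vertex of a tree path is a proper ancestor of one of its ends.

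For (b), every chordal graph has a numbering in which the lower-numbered neighbors of each vertex are pairwise adjacent [10]. The highest-numbered vertex of a shortest path must then be one of its ends, since otherwise it could be bypassed. ∎

**Theorem 1** (*Convergence*). *Under Condition 1, Algorithm 1 with the seniority mutex converges by step $1+4d_Gn_tn_a^3$. From the void partition it converges by step $1+d_Gn_a(n_a+1)/2$.*

*Proof.* Let $V_0$ be the root. If $V_l$ is ever extended, let $V_{l+1}$ be its highest-ranked child in the whole run. The other children of $V_l$ and all their descendants rank below $V_{l+1}$. By induction,
$$\text{every version that outranks }V_l\text{ is a descendant of }V_l. \tag{2}$$

Suppose that $V_l$ is not Nash stable, and let $a_k$ be its most senior discontent agent. We show that $V_{l+1}$ exists and that its last move obeys Definition 3. If $l=0$, then $a_k$ extends the root at step 1, and its child is $V_1$.

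Otherwise, let $V_l$ be created by $a_i$ at step $s$. Consider the version that $a_k$ adopts at step $s+\delta(a_i,a_k)$. If it is $V_l$, then $a_k$ extends it, and this child is $V_{l+1}$.

If it is not $V_l$, it outranks $V_l$. By (2), it equals or descends from a child of $V_l$, created by some $a_j$. Here $j\ne i$ because $a_i$ is content in $V_l$, and $j\ne k$ by Lemma 1(b). By Lemma 1(d), $a_j$ lies between $a_i$ and $a_k$. Since $a_j$ is discontent in $V_l$, we have $j>k$, so Condition 1 gives $j<i$. The creator of $V_{l+1}$ has index at most $j$. It is therefore senior to the previous mover $a_i$.

Thus the moves of $V_0,V_1,\dots$ are orderly. The sequence ends at a Nash stable version $V_N$, with $N$ bounded by Lemma 2. By (2), nothing outranks $V_N$. By Lemma 1(b), each $V_{l+1}$ is created at most $d_G$ steps after $V_l$. Hence everyone holds $V_N$ from step $1+Nd_G$ on. ∎

**Remark 1** (*Use on other networks*). On any bidirectional network with unit delays, the agents may ignore all links outside a breadth-first spanning tree. That tree has diameter at most $2d_G$, so Theorem 1 recovers the $O(d_Gn_a^2)$ bound claimed in [1] for the void start. The tree and the numbering must be set up beforehand. Messages must also carry the list of movers, whose length is at most the number of elapsed steps.

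## IV. Analysis

### A. The Ring Instance

In the constructions below, every unspecified utility for a non-void task is $-1$. Agents without a specified role start at $t_\phi$, stay there, and only relay messages.

For $m\ge3$, the *ring instance* has agents $b_1,\dots,b_m$ and tasks $t_1,\dots,t_m$, with indices modulo $m$. Agent $b_i$ has utility 3 when alone on $t_i$, and utility 1 when it shares $t_i$. It has utility 2 on $t_{i+1}$ at any load.

Suppose that each $b_i$ is either *back*, on $t_i$, or *forward*, on $t_{i+1}$. Then $b_i$ wants to be forward exactly when $b_{i-1}$ is forward. Let $D$ be the set of indices of discontent agents. If $D=\{i,j\}$, a move of $b_i$ changes it to
$$\{i+1,j\}\ \text{ if } i+1\ne j,\qquad \emptyset\ \text{ if } i+1=j. \tag{3}$$

For $3\le j\le m$, let $\Pi_j$ place $b_1$ on $t_j$, with $b_2,\dots,b_{j-1}$ back and $b_j,\dots,b_m$ forward. Each of $t_1,\dots,t_m$ has load one, and only $b_1$ is discontent. Its move goes to $t_2$ and produces $D=\{2,j\}$. Such a start arises when one agent's preferences change in a Nash stable partition.

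### B. Networks without a Correct Mutex

**Definition 5** (*Geodesic polygon*). Distinct agents $y_1,\dots,y_m$, with $m\ge3$, form a *geodesic polygon* if $y_{l+1}$ lies between $y_l$ and $y_{l+2}$ for every $l$ modulo $m$.

**Theorem 2** (*Impossibility*). *If a network with given delays has a geodesic polygon of odd length, then there are an instance and an initial partition for which Algorithm 1 makes infinitely many moves under every mutex.*

*Proof.* Write $m=2k+1$, and let $y_l$ play the role of $b_{1+(l-1)(k+1)}$ in the ring instance. Since $2(k+1)\equiv1\pmod m$, this assigns every role once, and $y_{l+2}$ is the ring successor of $y_l$. Start from $\Pi_{k+2}$. Put $s_1=1$ and $s_{l+1}=s_l+\delta(y_l,y_{l+1})$.

We show by induction on time that the run creates a single chain $V_1,V_2,\dots$. The version $V_l$ is created by $y_l$ at step $s_l$, and its discontent agents are $y_{l+1}$ and $y_{l+2}$. This holds for $V_1$ by the choice of initial partition.

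Given $V_l$, agent $y_{l+1}$ shields $y_{l+2}$, so only $y_{l+1}$ can extend it. At step $s_{l+1}$, all other existing versions are ancestors of $V_l$. Hence $y_{l+1}$ adopts $V_l$ and moves. By (3), the discontent agents of the child are $y_{l+2}$ and $y_{l+3}$. ∎

### C. Characterization

**Theorem 3** (*Networks that admit a mutex*). *For a strongly connected network, the following are equivalent.*

*(i) For every choice of delays, some mutex is correct.*

*(ii) One deterministic mutex is correct for every choice of delays.*

*(iii) The network is a bidirectional tree.*

*Proof.* Lemma 3(a) and Theorem 1 show that (iii) implies (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. Then there is a directed cycle through at least three agents. Indeed, a link with no reverse lies on such a cycle by strong connectivity, and a bidirectional network that is not a tree also contains one.

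Give delay 1 to the links of this directed cycle and delay $n_a$ to all other links. Between agents of the cycle, $\delta$ is then the distance along the cycle. Any three of them, in cyclic order, form a geodesic polygon. By Theorem 2, (i) fails. ∎

Unequal delays are often unnecessary.

**Corollary 1** (*Unit delays*). *Let all delays equal 1. A bidirectional network with no induced even cycle admits a correct mutex if and only if it is chordal. Moreover, no mutex is correct on*

*(a) a network in which no link has a reverse;*

*(b) a bidirectional network that has a cycle, but none of length 3 or 4;*

*(c) a bidirectional rectangular grid of size at least $2\times3$.*

*Proof.* An induced cycle of length at least 4 is a geodesic polygon. The first statement therefore follows from Lemma 3(b) and Theorems 1 and 2.

In (a), the subpaths of a shortest directed cycle are shortest paths. Any three of its agents, in cyclic order, form a geodesic polygon.

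In (b), a shortest cycle preserves distances. If its length is odd, use all its agents. If its length is even, hence at least 6, omit one agent. Three consecutive remaining agents then span at most three links, which form a shortest path.

In (c), use the points $(0,0),(2,0),(2,1),(1,1),(0,1)$. ∎

## V. GRAPE with the Counter Mutex

Throughout this section the network is bidirectional, all delays equal 1, and the counter mutex is used. The agents with roles are placed on one shortest path, so their distances are the differences of their positions. By Lemma 1(a), the rest of the network has no influence.

### A. Failure after One Change of Preferences

**Theorem 4.** *If $d_G\ge5$, there are an instance with six tasks and an initial partition with one discontent agent for which the run never converges, whatever the stamps.*

*Proof.* Take the ring instance with $m=6$, started from $\Pi_3$. Place
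$$b_5,\ b_2,\ b_6,\ b_1,\ b_4,\ b_3 \tag{4}$$
at six consecutive positions, from left to right. We claim that the run creates exactly the versions of Table II, in rounds with $(T,r)=(1+10q,\,6q)$ for $q=0,1,2,\dots$.

**TABLE II: One round of the non-convergent run**

| Version | Parent | Mover | Step | Counter | $D$ |
|---|---|---|---|---|---|
| $M_1$ | root or previous $M_6$ | $b_1$ | $T$ | $r+1$ | $\{2,3\}$ |
| $M_2$ | $M_1$ | $b_3$ | $T+2$ | $r+2$ | $\{2,4\}$ |
| $M_3$ | $M_2$ | $b_4$ | $T+3$ | $r+3$ | $\{2,5\}$ |
| $M_4$ | $M_3$ | $b_2$ | $T+6$ | $r+4$ | $\{3,5\}$ |
| $M_5$ | $M_4$ | $b_5$ | $T+7$ | $r+5$ | $\{3,6\}$ |
| $M_6$ | $M_5$ | $b_6$ | $T+9$ | $r+6$ | $\{1,3\}$ |
| $F_1$ | $M_1$ | $b_2$ | $T+2$ | $r+2$ | $\emptyset$ |
| $F_2$ | $M_4$ | $b_3$ | $T+10$ | $r+5$ | $\{4,5\}$ |

The last column follows from (3). We verify the rest by induction on time.

*Every listed move occurs.* Each listed step is the first at which the parent is available to the mover. In only two rows does another version already exist whose counter is at least the parent's.

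- For $M_3$ it is $F_1$, which reaches $b_4$ only at step $T+5$.
- For $F_2$ they are $M_5$ and $M_6$, which reach $b_3$ only at step $T+12$.

Thus each mover adopts the listed parent, regardless of stamps.

*No other move occurs.* Six pairs of a version and a discontent agent remain.

- In $M_2$, agent $b_4$ shields $b_2$.
- In $M_3$, agent $b_2$ shields $b_5$.
- In $M_5$, agent $b_6$ shields $b_3$.
- In $M_6$, agent $b_1$ shields $b_3$.
- In $F_2$, agent $b_4$ shields $b_5$.
- The version $F_2$ reaches $b_4$ at step $T+11$, together with the next $M_1$, whose counter is $r+7$.

This proves the claim, so there are infinitely many moves. ∎

Each $F_1$ is Nash stable. The swarm therefore finds a solution every ten steps, and the mutex discards it every time.

### B. Failure from the Void Partition

**Theorem 5.** *Let the run start from the void partition.*

*(a) If $d_G\ge7$, there is an instance on which the run fails to converge with positive probability.*

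*(b) If $d_G\ge408$, there is an instance on which the run never converges, whatever the stamps.*

*Proof.* Place the six ring agents as in (4). Put an agent $e$ at distance $Y$ to the right of $b_3$, and an agent $f$ one position further. Agent $e$ has utility 1 on $t_3$, and $f$ has utility 1 on a new task $t_7$, both at any load. Change the ring utilities as follows.

- On $t_3$, agent $b_2$ has utility 4 when alone and 2 otherwise.
- On $t_3$, agent $b_3$ has utility 3 at loads up to 2, and 1 otherwise.
- On $t_7$, agent $b_3$ has utility 4 when alone and $-1$ otherwise.

Assumption 1 holds. While $e$ and $f$ are unassigned, the ring agents have distinct favorite tasks: $t_3$ for $b_2$, $t_7$ for $b_3$, and $t_i$ for every other $b_i$. Each enters its favorite and is then content. Once $e$ and $f$ have entered, the ring agents face exactly the payoffs of the ring instance.

*A wave starts the rounds of Table II.* A *wave* is a chain of versions $W_1,\dots,W_8$ in which these eight agents leave $t_\phi$ from left to right. Let its counters be $c+1,\dots,c+8$. If $W_1$ is created at step $s_0$, then $W_7$ and $W_8$ are created at steps $s_0+5+Y$ and $s_0+6+Y$. Put $T=s_0+5+2Y$ and $r=c+7$.

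We first follow the wave assuming that no other version interferes. In $W_1,\dots,W_7$, the next agent to enter shields the later ones. Among the agents that have entered, only $b_2$ is discontent in $W_7$, and only $b_2$ and $b_3$ are discontent in $W_8$.

Agent $b_3$ receives $W_8$ at step $T+2$. Both $b_2$ and $e$ are on $t_3$, so $b_3$ moves to $t_4$. This creates the version $M_2$ of Table II, with counter $r+2$. In $W_8$, agent $b_3$ shields $b_2$.

Agent $b_2$ extends $W_7$ at step $T+4$, creating a version $Z$ with counter $r+1$. Of the eight agents, only $f$ is discontent in $Z$, and $M_2$ reaches $f$ first. The counter of $Z$ is too small to obstruct any later move of the table.

Hence the run follows Table II from $M_2$ onward, without the first $F_1$. It remains to produce a wave with which no other version interferes.

*Proof of (a).* Take $Y=1$, so the eight agents occupy positions $0,\dots,7$. With positive probability, the stamps drawn in each of steps $1,\dots,7$ decrease from left to right. Assume this event.

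We claim that at each step $s\le8$ exactly the agents at positions $p\ge s-1$ move. Agent $p$ creates a version with counter $s$ in which precisely the positions $p-s+1,\dots,p$ have entered. The leftmost of these versions is $W_s$.

The claim holds for $s=1$. At step $s+1\le8$, an agent $p\ge s$ adopts the version just created by its left neighbor, and enters.

An agent $p<s$ has already created $W_{p+1}$. For each $q\ge p+1$, the version $W_q$ has the highest stamp among those created at step $q$, and it is the first of them to be available to $p$. So from then on $p$ never adopts a version from these steps that is outside the wave. It is content in the wave versions it adopts through step 8, because $W_7$ reaches $b_2$ only at step 12.

This proves the claim, and it also shows that nothing interferes with the wave.

*Proof of (b).* Add seven *boosters*, each with utility 1 on a new task $t_8$ at any load. Place them at positions $0,2,\dots,12$. Place the ring agents at $212,\dots,217$, and $e,f$ at $407,408$, so that $Y=190$.

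Before step 191 the three groups evolve separately. In a version created within one group, a member is discontent exactly when it is unassigned.

Consider a group of diameter $\Delta$, and suppose that counter $q$ first appears at step $s$. All its versions with counter $q$ are created before step $s+\Delta$, and the highest is available to every member by step $s+2\Delta$. By then counter $q+1$ has appeared, unless $q$ is the size of the group. Consequently:

- by step 61 the ring agents hold a common version $R$ with counter 6;
- a booster version with counter 7 exists by step 145, and is available to $b_5$ by step 357;
- all boosters hold counter 7 before any version from another group is available to them.

Let $s_0\le357$ be the first step at which $b_5$ adopts a booster version. Its counter $c$ is 6 or 7, and $b_5$ extends it to $W_1$.

A booster version available at distance $q$ to the right of $b_5$ before step $s_0+q$ was available to $b_5$ before step $s_0$. It therefore ranks below $R$. One that becomes available there at step $s_0+q$ ranks below $W_1$. Hence $W_2,\dots,W_6$ are created at the next five steps. Three kinds of competing versions remain.

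1. *Later booster versions.* These have counter at most 7. Distances between boosters, and from boosters to $b_5$, are even, so these versions first become available to $b_5$ only at odd steps. None arrives at step $s_0+1$. From step $s_0+2$, agent $b_5$ holds counter at least $c+2\ge8$. Every other agent of the wave does so from its own move on.

2. *Versions created by $e$ and $f$ before the wave reaches them.* Those containing only their own moves have counter at most 2 and are ignored by the other groups. The rest extend early ring versions and have counter at most 8. They are unavailable to the ring before step 381 and to the boosters before step 586. The version $W_6$ has counter at least 12, and it reaches these two groups by steps 367 and 579 respectively. It also outranks these versions at $e$ and $f$, so $W_7$ and $W_8$ are created on time.

3. *Extensions by a missing booster.* If $c=6$, one booster is unassigned in the wave, and it may add one move to $W_1$ or a descendant. If the extended version was created at step $s\ge s_0$, the extension is unavailable to the eight agents before step $s+400$. The first $M_3$ has counter $c+10$ and reaches all ring agents by step $s_0+392$. It outranks the extensions of $W_1,\dots,W_8$ and $Z$. The extension of a table version is outranked by the next round's $M_2$, which reaches all ring agents by step $s+17$. The ring lies between the boosters and $e,f$, so these higher versions also reach $e$ and $f$ first.

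By induction on time, no competing version interferes with the wave or with the rounds that follow. ∎

**Remark 2** (*The experiments of [1]*). The spanning trees in the scalability tests of [1] have mean diameters between 36 and 92, well above the thresholds of Theorems 4 and 5(a). However, the utilities used there have the form $u_i(t,p)=g_t(p)-c_i(t)$. Every move then increases the Rosenthal-type potential [11]
$$\sum_t\sum_{p=1}^{\mathrm{load}(t)}g_t(p)-\sum_ic_i(t(i)).$$
Only finitely many versions are created, and the highest must be Nash stable. Such instances converge under every mutex on every network, so they could not reveal the failure.

## VI. Conclusion

With reliable links and arbitrary fixed delays, a mutex can guarantee convergence from every initial partition exactly on bidirectional trees. Ranking by seniority achieves this, and from the void partition it attains the time bound originally claimed for GRAPE. Ranking by the number of revisions fails already on a line of six agents.

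Several cases remain open. With unit delays, we have not classified the non-chordal networks that have no odd geodesic polygon, such as the four-cycle. We have not classified the networks of diameter 2 to 4 on which the counter mutex is correct, and the constants 7 and 408 are not optimized. It would also be useful to know whether a correct mutex on trees can work without carrying the list of movers.
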